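\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\conv}{\operatorname{conv}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A diameter bound for integral linear systems\\ that is sub-polynomial in the sub-determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Let $P=\{x\in\R^n\colon Ax\leq b\}$ be a pointed polyhedron with $m\geq 2$
inequalities, where both $A$ and $b$ are integral, and let $\Delta\geq 4$ bound the
absolute values of the sub-determinants of the extended matrix $(A\mid b)$. We prove
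that the diameter of $P$ is at most $m^{O(\log\log\Delta)}$. More precisely, if
$\Delta\leq m^\lambda$ with $\lambda\geq2$, then the diameter is at most
$m^{\log\lambda+4\log\log\lambda+O(1)}$.

Earlier bounds in terms of sub-determinants have the form $m^{O(\lambda)}$, so the
exponent drops from linear to logarithmic in $\lambda$. In particular, the diameter is
at most $m^{O(\log 1/\eta)}\Delta^{\eta}$ for every $0<\eta\leq1/2$. If the entries of
$A$ and $b$ are polynomial in $m$, then $\lambda=O(n)$, and our bound matches that of
Kalai and Kleitman up to lower-order terms in the exponent. Unlike the bound of
Bonifas et al., it depends on $m$ and on $b$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The \emph{polynomial Hirsch conjecture} asserts that any two vertices of a polyhedron
are joined by a path whose number of edges is polynomial in the number of
inequalities. We consider polyhedra $P=\{x\in\R^n\colon Ax\leq b\}$ with $m\geq2$
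inequalities, and we always assume that $P$ is \emph{pointed}, that is, that it has a
vertex. The matrix $A$ then has rank $n\leq m$. The vertices and the bounded edges of
$P$ form a connected graph, and the \emph{diameter} of $P$ is the diameter of this
graph. We allow $P$ to be unbounded and degenerate. Logarithms are binary unless a
base is shown.

For general polyhedra, the known lower bounds are linear~\cite{San12} and the known
upper bounds are quasi-polynomial. Kalai and Kleitman~\cite{KK92} proved the bound
$m^{\log n+2}$. It was refined by Todd~\cite{Tod14}, by Sukegawa~\cite{Suk19} and
recently by Liu, Ge and Ye~\cite{LGY26}. For $m=2n$, all these bounds have the form
$m^{\Theta(\log m)}$. Larman's bound~\cite{Lar70} is linear in $m$ but exponential in
$n$. For the relaxed notion of circuit walks, Natura~\cite{Nat26} has recently proved a
polynomial bound.

A second line of work bounds the diameter by the size of the numbers that describe
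$P$. Dyer and Frieze~\cite{DF94} gave a polynomial bound for totally unimodular $A$.
Bonifas, Di~Summa, Eisenbrand, H\"ahnle and Niemeier~\cite{BDEHN14} proved the bound
$O(\Delta^2n^4\log n\Delta)$, for arbitrary $b$, when $A$ is integral with
sub-determinants at most $\Delta$. Dadush and H\"ahnle~\cite{DH16} improved this to
$O(\Delta^2n^3\log n\Delta)$, and Bludov et al.~\cite{BGK25} derived
$O(\Delta n^3\log n\Delta)$ from their work. For polytopes with integral $A$ and $b$,
Narayanan, Shah and Srivastava~\cite{NSS21} obtained a bound that is, up to a
logarithmic factor, $n^2\|A\|_\infty$ times the largest $n\times n$ sub-determinant of
$(A\mid b)$. There are also bounds in terms of the coordinates of the vertices, by
Kleinschmidt and Onn~\cite{KO92} for lattice polytopes and by Kitahara and
Mizuno~\cite{KM13} for non-degenerate polyhedra.

Each of these bounds grows at least linearly in its numerical parameter, and so
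exponentially in the number of bits of that parameter. For example, if $\Delta$ is as
large as $m^{\log m}$, the bounds in terms of $\Delta$ say no more than the theorem of
Kalai and Kleitman. This leads to the following question.
\begin{quote}
  If polynomial factors in $m$ are allowed, must a diameter bound in terms of
  sub-determinants contain a fixed positive power of $\Delta$?
\end{quote}

Our main result is that, for integral systems, it need not. From now on, $\Delta$
bounds the absolute values of the sub-determinants of the extended matrix $(A\mid b)$,
as in~\cite{NSS21}. We show in Theorem~\ref{thm:main} that if $A$ and $b$ are integral
and $\Delta\leq m^\lambda$ with $\lambda\geq2$, then the diameter of $P$ is at most
\begin{equation}
  \label{eq:main}
  m^{\log\lambda+4\log\log\lambda+O(1)}.
\end{equation}
The constant in the exponent is absolute. The earlier bounds in terms of $\Delta$ read
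$m^{O(\lambda)}$ in this notation.

The bound~\eqref{eq:main} connects the two lines of work. For constant $\lambda$ it is
polynomial. If the entries of $A$ and $b$ are polynomial in $m$, then $\lambda=O(n)$ by
Hadamard's inequality, and~\eqref{eq:main} becomes $m^{\log n+O(\log\log n)}$. In
between, it improves on both. For $m=2n$, it is smaller than all the bounds above by
more than any polynomial factor whenever $\lambda\to\infty$ and $\lambda=m^{o(1)}$. For
instance, quasi-polynomial sub-determinants give diameter $m^{O(\log\log m)}$ in place
of $m^{O(\log m)}$. Read in the other direction, \eqref{eq:main} says that an integral
system with diameter $m^C$, for large $C$, has a sub-determinant of absolute value at
least $m^{2^{C-O(\log C)}}$.

We do not obtain a bound that is polynomial in $m$ and $\log\Delta$. Nor is our bound
independent of $m$ and $b$, as that of~\cite{BDEHN14} is. The dependence on $m$ is
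necessary. We can allow real right-hand sides at a price that depends on their number
of distinct entries. These points are discussed in Section~\ref{sec:remarks}.

\subsection*{The proof method}

Suppose that two vertices are far apart, so that a breadth-first search from one of
them has many layers. We pass repeatedly to a shorter range of layers and cut the
polyhedron by one hyperplane. Each such round roughly halves a \emph{weight}, which
measures how many slacks still vary by large factors on the remaining layers. A round
shortens the range by a factor of about $\lambda$. After about $\log m$ rounds, no slack
varies much, and then only a constant number of layers can remain.

The numbers in $A$ and $b$ enter through a single parameter, which is defined for all
real data. Let $a_j^T$ be the $j$-th row of $A$. The \emph{slack} of inequality $j$ at
$x$ is $b_j-a_j^Tx$. The \emph{slack ratio} of the system is the least $\Gamma\geq1$ such
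that, for each $j$, any two positive slacks of inequality $j$ at vertices of $P$ differ
by a factor of at most $\Gamma$. This is a row-wise version of the parameter of Kitahara
and Mizuno~\cite{KM13}.

We use the slacks as coordinates. Let $\mu_j$ be the least positive slack of inequality
$j$ at a vertex, or $1$ if there is none. The affine map
\[
  x\longmapsto\Bigl(1+(m+1)\,\frac{b_j-a_j^Tx}{\mu_j}\Bigr)_{j=1,\dots,m}
\]
is injective, and until the end of Section~\ref{sec:halving} we identify $P$ with its
image. Thus $P$ is the intersection of $[1,\infty)^m$ with an affine subspace, and every
coordinate of every vertex $v$ satisfies
\begin{equation}
  \label{eq:gap}
  v_j=1\qquad\text{or}\qquad m+2\leq v_j\leq R,\qquad\text{where } R=m^2\Gamma .
\end{equation}
The smallest face that contains a point $x\in P$ is
$F(x)=\{y\in P\colon y_j=1\text{ whenever }x_j=1\}$.

Cutting $P$ creates vertices that lie inside faces of $P$, so we need a distance that
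applies to such points. Fix an integer $r\geq2$, and call a face of $P$ \emph{small} if
its dimension is at most $r$. For points $x,y$ that lie in small faces, let $d(x,y)$ be
the least $\ell$ for which there are points $x=x^0,x^1,\dots,x^\ell=y$ such that any two
consecutive ones lie in a common small face. This is a metric, since the graph of $P$
is connected. We fix a vertex $u$ of $P$ and call $h(x)=d(u,x)$ the \emph{height}
of $x$.

A \emph{section with $i$ cuts} is a bounded polyhedron $Q$ that is obtained from $P$ by
adding at most $i$ linear inequalities. A face $E$ of $Q$ lies in a face of $P$ of
dimension at most $\dim E+i$. To see this, take $x$ in the relative interior of $E$.
Then $E\subseteq F(x)$. Consider the points of the affine hull of $F(x)$ at which all
added inequalities that are tight at $x$ remain tight. They form an affine space of
dimension at least $\dim F(x)-i$, and a neighborhood of $x$ in this space lies in $Q$
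and hence in $E$. For $i\leq r-1$, it follows that all vertices and edges of $Q$ lie in
small faces. In particular, \emph{the heights of any two points on an edge of $Q$
differ by at most one}.

A \emph{window} $(Q,s,t)$ consists of a section $Q$ with at most $r-1$ cuts and integers
$s\leq t$, such that $Q$ has a vertex of height at most $s$ and a vertex of height at
least $t$. Since the graph of $Q$ is connected, $Q$ then has vertices of all heights
$s,\dots,t$. The \emph{length} of the window is $t-s$, and its \emph{body} is
\[
  K=\conv\{x\colon x\text{ is a vertex of $Q$ and } s\leq h(x)\leq t\}.
\]

It remains to define the weight. Fix parameters $0<\epsilon\leq\delta\leq1/100$ and put
\[
  \psi(\xi)=\bigl(\sqrt\xi-1\bigr)^2\quad(\xi>0),\qquad M=\frac{300}{\epsilon\delta^3}.
\]
A window has \emph{weight at most $W$} if there are a set $Z\subseteq\{1,\dots,m\}$ and a
point $g\in[1,\infty)^m$ such that every point $x$ of its body satisfies
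\begin{equation}
  \label{eq:weight}
  N(x):=\sum_{j\in Z}x_j^{\epsilon}\leq W
  \qquad\text{and}\qquad
  D(x):=\sum_{j\notin Z}g_j^{\epsilon}\,\psi(x_j/g_j)\leq\delta W .
\end{equation}
We will choose $\epsilon$ so small that $N$ is essentially the size of $Z$. The
coordinates in $Z$ may vary freely, while the others stay close to $g$ in a relative
sense. The following lemma is the core of the paper.

\begin{lemma}
  \label{lem:halving}
  Suppose that there is a window with $i\leq r-2$ cuts, weight at most $W$ and length
  $L\geq3M$. Then there is a window with $i+1$ cuts, weight at most
  $(\frac12+11\delta)W$ and length at least $L/M$.
\end{lemma}

Notice that $M$ depends neither on $m$ nor on $n$. A second lemma ends the iteration.

\begin{lemma}
  \label{lem:light}
  A window of weight at most $W$, where $W<1$, has length at most $2$.
\end{lemma}

Both lemmas are proved in the next section. We also use Larman's bound in the
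following form: a pointed polyhedron of dimension at most $r$ with at most $m$ facets
has diameter at most $2^{r-1}m$. See~\cite{Lar70} for polytopes and~\cite{EHRR10} for
pointed polyhedra. Together, these facts give a bound for arbitrary real data.

\begin{theorem}
  \label{thm:slack}
  Let $P=\{x\in\R^n\colon Ax\leq b\}$ be a pointed polyhedron with $A\in\R^{m\times n}$,
  $b\in\R^m$ and $m\geq2$. If the slack ratio of the system is at most $m^\lambda$, where
  $\lambda\geq2$, then the diameter of $P$ is at most
  $m^{\log\lambda+4\log\log\lambda+O(1)}$.
\end{theorem}

\begin{proof}
  If $\lambda>m$, then $\lambda>n$, and the claim follows from the bound $m^{\log n+2}$
  of~\cite{KK92}. So let $\lambda\leq m$, and choose
  \[
    \delta=\frac1{100\log\lambda},\qquad\epsilon=\frac\delta\lambda,\qquad
    W_0=mR^\epsilon .
  \]
  Let $k$ be the least integer with $(\frac12+11\delta)^kW_0<1$, and put $r=k+2$. We have
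  $R\leq m^{2\lambda}$ and thus $\log W_0\leq(1+2\delta)\log m$. Since
  $-\log(\frac12+11\delta)\geq1-32\delta$, we obtain
  \begin{equation}
    \label{eq:rounds}
    k\leq\frac{1+2\delta}{1-32\delta}\log m+1\leq(1+50\delta)\log m+1 .
  \end{equation}

  Let $u$ and $v$ be any two vertices of $P$, and measure heights from $u$. The polytope
  $Q_0=\{x\in P\colon\sum_jx_j\leq mR\}$ is a section with one cut. By~\eqref{eq:gap}, it
  has $u$ and $v$ among its vertices, so $(Q_0,0,d(u,v))$ is a window. Taking
  $Z=\{1,\dots,m\}$ and using the concavity of $\xi^\epsilon$, we see that its weight is
  at most $W_0$. If $d(u,v)\geq3M^k$, then we can apply Lemma~\ref{lem:halving} $k$ times.
  The result is a window with $r-1$ cuts, weight less than $1$ and length at least $3$,
  which contradicts Lemma~\ref{lem:light}.

  Hence $u$ and $v$ are joined by a sequence of fewer than $3M^k$ small faces in which
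  consecutive faces intersect. Each of these intersections is a face of $P$ and so
  contains a vertex. Applying Larman's bound in each face of the sequence, we find a
  path from $u$ to $v$ with at most
  \[
    3M^k\cdot2^{k+1}m=6m\,(2M)^k
  \]
  edges. Finally, $2M=600\lambda/\delta^4$, so that
  $\log(2M)=\log\lambda+4\log\log\lambda+O(1)$. This implies $50\delta\log(2M)=O(1)$ and,
  because $\lambda\leq m$, also $2M=m^{O(1)}$. By~\eqref{eq:rounds},
  \[
    (2M)^k\leq2M\cdot m^{(1+50\delta)\log(2M)}=m^{\log\lambda+4\log\log\lambda+O(1)}.
    \qedhere
  \]
\end{proof}

\textit{Remarks.}
The outline of the argument, a halving recursion near one end of a sequence of
breadth-first layers, is due to Kalai and Kleitman~\cite{KK92}; see also the layer
formulation in~\cite{EHRR10}. They halve the number of inequalities that are tight
somewhere, and each halving costs a factor of about $n$. The proof of
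Lemma~\ref{lem:halving} also uses two ideas from other areas. Linearizing a concave
function such as $\sum_jx_j^\epsilon$ is the principle behind reweighted
$\ell_1$-minimization~\cite{CWB08}. Cutting off a small slice of a convex set at a
minimizer of a strongly concave function is a standard argument in the theory of
dentable sets~\cite{Bou83}. The step that is specific to our problem is to minimize
over midpoints of \emph{pairs} of distant vertices. A single hyperplane then cuts off a
small neighborhood of one vertex of the pair without losing the other.

\subsection*{Organization of the paper}

Section~\ref{sec:halving} contains the proofs of Lemmas~\ref{lem:halving}
and~\ref{lem:light}. In Section~\ref{sec:integral} we pass from the slack ratio to
sub-determinants, which gives~\eqref{eq:main} and its consequences.
Section~\ref{sec:remarks} treats real right-hand sides with few distinct entries and
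describes the limits of the result.

\section{Halving the weight}
\label{sec:halving}

In Sections~\ref{sec:potential} to~\ref{sec:newweight}, we fix a window $(Q,s,t)$ as in
Lemma~\ref{lem:halving}. Its body is $K$, its length is $L=t-s\geq3M$, and $Z$, $g$, $N$
and $D$ are as in~\eqref{eq:weight}. We first introduce a potential function, then use
it to choose the new cut, and then estimate the weight of the new window.

\subsection{A concave potential}
\label{sec:potential}

We need three elementary inequalities.

\begin{lemma}
  \label{lem:elementary}
  For $\xi>0$ and $0\leq\theta\leq1$ one has
  \begin{align}
    \xi^\epsilon&\leq1+\epsilon(\xi-1)-\epsilon\,\psi(\xi),\label{eq:e1}\\
    \xi^\epsilon&\leq1+\epsilon+\epsilon\,\psi(\xi),\label{eq:e2}\\
    \psi(1-\theta+\theta\xi)&\geq\tfrac14\theta^2\,\psi(\xi).\label{eq:e3}
  \end{align}
\end{lemma}

\begin{proof}
  Since $2\epsilon\leq1$, concavity gives
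  $\xi^\epsilon=(\sqrt\xi)^{2\epsilon}\leq1+2\epsilon(\sqrt\xi-1)$. The number
  $2(\sqrt\xi-1)$ equals $\xi-1-\psi(\xi)$ and is at most $1+\psi(\xi)$. This
  proves~\eqref{eq:e1} and~\eqref{eq:e2}. For~\eqref{eq:e3}, write
  \[
    \sqrt{1-\theta+\theta\xi}-1
    =\theta\bigl(\sqrt\xi-1\bigr)\cdot\frac{\sqrt\xi+1}{\sqrt{1-\theta+\theta\xi}+1}.
  \]
  The fraction is at least $1$ if $\xi\geq1$, and at least $1/2$ if $\xi\leq1$.
\end{proof}

Our potential is the function
\[
  \Phi(x)=\frac1\epsilon N(x)-D(x)
\]
on $(0,\infty)^m$. The function $\psi(\xi)=\xi-2\sqrt\xi+1$ is convex, so $D$ is convex
and $\Phi$ is concave. By~\eqref{eq:weight},
\begin{equation}
  \label{eq:range}
  -\delta W\leq\Phi(x)\leq W/\epsilon\qquad\text{for all }x\in K.
\end{equation}
The next lemma measures how far $\Phi$ lies below its tangent planes.

\begin{lemma}
  \label{lem:tangent}
  For $y,z\in(0,\infty)^m$ one has
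  \[
    \Phi(y)\leq\Phi(z)+\nabla\Phi(z)^T(y-z)-\sum_{j=1}^m\kappa_j\,\psi(y_j/z_j),
  \]
  where $\kappa_j=z_j^\epsilon$ for $j\in Z$ and
  $\kappa_j=g_j^\epsilon\sqrt{z_j/g_j}$ for $j\notin Z$.
\end{lemma}

\begin{proof}
  We argue coordinate by coordinate. For $j\in Z$, multiply~\eqref{eq:e1}, with
  $\xi=y_j/z_j$, by $z_j^\epsilon/\epsilon$. For $j\notin Z$, use the identity
  \[
    \psi(\alpha)=\psi(\beta)+\psi'(\beta)(\alpha-\beta)+\sqrt\beta\;\psi(\alpha/\beta)
  \]
  with $\alpha=y_j/g_j$ and $\beta=z_j/g_j$, and multiply it by $-g_j^\epsilon$.
\end{proof}

\subsection{Choosing the cut}
\label{sec:cut}

We let the two ends of the window grow in small steps until the minimum of $\Phi$ over
midpoints almost stops falling. Put
\[
  T=\Bigl\lceil\frac{64}{\epsilon\delta^3}\Bigr\rceil,\qquad
  \rho=\Bigl\lfloor\frac L{2T}\Bigr\rfloor .
\]
Then $4T\leq M$ and $L\geq12T$, so that
\begin{equation}
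  \label{eq:rho}
  \rho-2\geq\frac L{2T}-3\geq\frac L{4T}\geq\frac LM .
\end{equation}
For $l=0,\dots,T$, let $U_l$ and $V_l$ be the sets of vertices of $Q$ with heights in
$[s,s+l\rho]$ and in $[t-l\rho,t]$, respectively. These are non-empty subsets of $K$.
Define
\[
  \varphi_l=\min\Bigl\{\Phi\Bigl(\frac{p+q}2\Bigr)\colon p\in U_l,\ q\in V_l\Bigr\}.
\]
By~\eqref{eq:range} we have $\varphi_0-\varphi_T\leq2W/\epsilon$. Hence there is an
index $l<T$ with
\begin{equation}
  \label{eq:stationary}
  \varphi_l-\varphi_{l+1}\leq\frac{2W}{\epsilon T}\leq\frac{\delta^3W}{32}.
\end{equation}
We fix this index and a pair $p\in U_l$, $q\in V_l$ that attains $\varphi_l$. Let
\[
  z=\frac{p+q}2\in K,\qquad c=\nabla\Phi(z),
\]
and let $\kappa_j$ be as in Lemma~\ref{lem:tangent} for this point $z$. We may assume that
\begin{equation}
  \label{eq:order}
  c^Tq\leq c^Tp .
\end{equation}
Otherwise we exchange the two ends of the window, which reverses the order of the
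heights and changes nothing else in the argument below. The new window is
$(Q',s',t')$, where
\[
  Q'=\{x\in Q\colon c^Tx\leq c^Tp\},\qquad s'=s+l\rho+1,\qquad t'=s+(l+1)\rho-1 .
\]

\begin{lemma}
  \label{lem:cut}
  The triple $(Q',s',t')$ is a window with $i+1$ cuts and length at least $L/M$. Its body
  $K'$ is contained in $K$, and every $x\in K'$ satisfies
  \begin{equation}
    \label{eq:local}
    \sum_{j=1}^m\kappa_j\,\psi\Bigl(\frac{x_j+q_j}{p_j+q_j}\Bigr)\leq\frac{\delta^3W}{32}.
  \end{equation}
\end{lemma}

\begin{proof}
  By~\eqref{eq:order}, both $p$ and $q$ belong to $Q'$, and so they are vertices of $Q'$.
  We have $h(p)\leq s'$ and
  \[
    h(q)\geq t-l\rho\geq s+(2T-l)\rho\geq t' .
  \]
  Thus $(Q',s',t')$ is a window. Its length is $\rho-2$, which is at least $L/M$
  by~\eqref{eq:rho}.

  A vertex of $Q'$ is a vertex of $Q$ or lies on an edge of $Q$. Suppose that its height
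  is in $[s',t']$. In the first case it belongs to $U_{l+1}$. In the second case both ends
  of the edge have heights in $[s'-1,t'+1]$, and so they belong to $U_{l+1}$. Therefore
  $K'\subseteq\conv U_{l+1}\subseteq K$.

  Now let $x\in K'$ and $y=(x+q)/2$. The point $y$ is a convex combination of midpoints
  of pairs in $U_{l+1}\times V_{l+1}$. As $\Phi$ is concave, $\Phi(y)\geq\varphi_{l+1}$. On
  the other hand, $\Phi(z)=\varphi_l$ and $c^T(y-z)=\frac12c^T(x-p)\leq0$.
  Lemma~\ref{lem:tangent} gives
  $\sum_j\kappa_j\psi(y_j/z_j)\leq\varphi_l-\varphi_{l+1}$, and~\eqref{eq:local} follows
  from~\eqref{eq:stationary}.
\end{proof}

\subsection{The weight of the new window}
\label{sec:newweight}

Inequality~\eqref{eq:local} keeps $x_j$ close to $p_j$ in a relative sense, unless $p_j$
is much smaller than $q_j$. Put
\[
  \theta_j=\frac{p_j}{p_j+q_j},\qquad Z_1=\{j\in Z\colon\theta_j<\delta\}.
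\]
The choice of the end in~\eqref{eq:order} ensures that $Z_1$ carries at most about half
of the weight.

\begin{lemma}
  \label{lem:balance}
  One has
  \[
    \sum_{j\in Z_1}z_j^\epsilon\leq\frac{1+\delta}{2(1-\delta)}\,W .
  \]
\end{lemma}

\begin{proof}
  We have $(p_j-q_j)/z_j=2(2\theta_j-1)$ and $p-q=-2(q-z)$. So~\eqref{eq:order} reads
  \[
    0\leq\tfrac12c^T(p-q)=\sum_{j\in Z}z_j^\epsilon(2\theta_j-1)+\nabla D(z)^T(q-z).
  \]
  Since $D$ is convex and non-negative, the last term is at most
  $D(q)-D(z)\leq\delta W$. Hence
  $\sum_{j\in Z}z_j^\epsilon(1-2\theta_j)\leq\delta W$. Adding the inequality
  $N(z)\leq W$, we obtain
  \[
    2\sum_{j\in Z}z_j^\epsilon(1-\theta_j)\leq(1+\delta)W .
  \]
  All terms on the left are positive, and $1-\theta_j>1-\delta$ for $j\in Z_1$.
\end{proof}

A few coordinates outside $Z$ may have moved away from $g$, and we return them to the
free set. Let
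\[
  Z_2=\bigl\{j\notin Z\colon\psi(p_j/g_j)>\tfrac14\ \text{ or }\ \psi(q_j/g_j)>\tfrac14\bigr\}.
\]
Because $p,q\in K$, we have
\begin{equation}
  \label{eq:return}
  \sum_{j\in Z_2}g_j^\epsilon\leq4\bigl(D(p)+D(q)\bigr)\leq8\delta W .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:halving}]
  In view of Lemma~\ref{lem:cut}, it remains to show that $(Q',s',t')$ has weight at most
  $W'=(\frac12+11\delta)W$. We verify~\eqref{eq:weight} with the set $Z'=Z_1\cup Z_2$ and
  the point $g'=p$. Let $x\in K'$ and write
  \[
    \xi_j=\frac{x_j+q_j}{p_j+q_j}=1-\theta_j+\theta_j\,\frac{x_j}{p_j}.
  \]

  We begin with the coordinates in $Z'$. For $j\in Z_1$ we have $x_j\leq2z_j\xi_j$ and
  $\kappa_j=z_j^\epsilon$. Using~\eqref{eq:e2}, Lemma~\ref{lem:balance},
  \eqref{eq:local} and $2^\epsilon\leq1+\epsilon\leq1+\delta$, we find
  \begin{align*}
    \sum_{j\in Z_1}x_j^\epsilon
    &\leq2^\epsilon\sum_{j\in Z_1}z_j^\epsilon\bigl(1+\epsilon+\epsilon\,\psi(\xi_j)\bigr)\\
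    &\leq(1+\delta)\Bigl(\frac{(1+\delta)^2}{2(1-\delta)}+\frac{\delta^4}{32}\Bigr)W
    \leq\Bigl(\frac12+\frac52\,\delta\Bigr)W,
  \end{align*}
  where the last step uses $\delta\leq1/100$. For $j\in Z_2$ we apply~\eqref{eq:e2} to
  $x_j/g_j$. Since $x\in K$, inequalities~\eqref{eq:weight} and~\eqref{eq:return} give
  \[
    \sum_{j\in Z_2}x_j^\epsilon
    \leq(1+\epsilon)\sum_{j\in Z_2}g_j^\epsilon+\epsilon D(x)
    \leq\frac{17}2\,\delta W .
  \]
  Together, $\sum_{j\in Z'}x_j^\epsilon\leq W'$.

  Next, we claim that every $j\notin Z'$ satisfies
  \begin{equation}
    \label{eq:settled}
    \theta_j\geq\delta\qquad\text{and}\qquad\kappa_j\geq\tfrac14p_j^\epsilon .
  \end{equation}
  If $j\in Z\setminus Z_1$, then the first inequality holds by definition, and the second
  follows from $z_j\geq p_j/2$. If $j\notin Z\cup Z_2$, then $p_j$, $q_j$ and $z_j$ all lie
  in $[g_j/4,\,9g_j/4]$. Hence $\theta_j\geq1/10$ and
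  $\kappa_j\geq\frac12g_j^\epsilon\geq\frac12(4p_j/9)^\epsilon\geq\frac14p_j^\epsilon$.
  This proves the claim.

  From~\eqref{eq:settled} and~\eqref{eq:e3} we get
  $\kappa_j\psi(\xi_j)\geq\frac1{16}\delta^2p_j^\epsilon\,\psi(x_j/p_j)$ for $j\notin Z'$.
  Summing and using~\eqref{eq:local}, we conclude that
  \[
    \sum_{j\notin Z'}p_j^\epsilon\,\psi(x_j/p_j)
    \leq\frac{16}{\delta^2}\cdot\frac{\delta^3W}{32}=\frac{\delta W}2\leq\delta W' .
    \qedhere
  \]
\end{proof}

\subsection{Windows of weight less than one}

The gap between $1$ and $m+2$ in~\eqref{eq:gap} is used only in the following proof.

\begin{proof}[Proof of Lemma~\ref{lem:light}]
  Let $(Q,s,t)$ be the window, and let $Z$ and $g$ be as in~\eqref{eq:weight} with $W<1$.
  All coordinates of points of $P$ are at least $1$, so $Z$ is empty. Since $g_j\geq1$,
  every point $x$ of the body satisfies $\psi(x_j/g_j)\leq\delta\leq1/100$, that is,
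  $0.81g_j\leq x_j\leq1.21g_j$, for all $j$. Choose vertices $x$ and $y$ of $Q$ with
  $h(x)=s$ and $h(y)=t$. Then $x_j<2y_j$ for all $j$, and the faces $F(x)$ and $F(y)$ are
  small.

  By Carath\'eodory's theorem, $x$ is the sum of a convex combination of at most $m+1$
  vertices of $F(x)$ and a recession direction of $P$. Recession directions of $P$ are
  non-negative vectors. Some vertex $w$ of $F(x)$ has coefficient at least $1/(m+1)$ in
  the combination, and thus $w_j-1\leq(m+1)(x_j-1)$ for all $j$. If $y_j=1$, then $x_j<2$,
  so $w_j<m+2$, and~\eqref{eq:gap} forces $w_j=1$. This means that $w\in F(y)$. The two
  small faces intersect, and therefore $t-s\leq d(x,y)\leq2$.
\end{proof}

The proof of Theorem~\ref{thm:slack} is now complete.

\section{The case of integral data}
\label{sec:integral}

We return to the original coordinates. For an integral system, the sub-determinants of
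$(A\mid b)$ control the slack ratio, and this gives our main theorem.

\begin{theorem}
  \label{thm:main}
  Let $P=\{x\in\R^n\colon Ax\leq b\}$ be a pointed polyhedron with $A\in\Z^{m\times n}$,
  $b\in\Z^m$ and $m\geq2$. Suppose that all sub-determinants of $(A\mid b)$ are at most
  $m^\lambda$ in absolute value, where $\lambda\geq2$. Then the diameter of $P$ is at most
  \[
    m^{\log\lambda+4\log\log\lambda+O(1)}.
  \]
\end{theorem}

\begin{proof}
  A \emph{basis} is a set $B$ of $n$ linearly independent rows of $A$. Every vertex has
  the form $A_B^{-1}b_B$ for a basis $B$. For $j\notin B$ one has
  \begin{equation}
    \label{eq:schur}
    \det(A_B)\cdot\bigl(b_j-a_j^TA_B^{-1}b_B\bigr)
    =\det\begin{pmatrix}A_B&b_B\\a_j^T&b_j\end{pmatrix}.
  \end{equation}
  So a positive slack at a vertex is a quotient of two non-zero integers of absolute
  value at most $m^\lambda$. It lies in $[m^{-\lambda},m^\lambda]$, and the slack ratio is
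  at most $m^{2\lambda}$. Apply Theorem~\ref{thm:slack} with $2\lambda$ in place of
  $\lambda$. This changes the exponent by at most a constant.
\end{proof}

The proof uses only the sub-determinants of $A$ of size $n$ and those of $(A\mid b)$ of
size $n+1$. We can now answer the question from the introduction.

\begin{corollary}
  \label{cor:eta}
  Let $P=\{x\in\R^n\colon Ax\leq b\}$ be a pointed polyhedron with $A\in\Z^{m\times n}$,
  $b\in\Z^m$ and $m\geq2$, and let $\Delta\geq4$ bound the absolute values of all
  sub-determinants of $(A\mid b)$. Then the diameter of $P$ is at most
  $m^{O(\log\log\Delta)}$. It is also at most $m^{O(\log1/\eta)}\Delta^\eta$ for every
  $0<\eta\leq1/2$.
\end{corollary}

\begin{proof}
  Take $\lambda=\max\{2,\log_m\Delta\}$ in Theorem~\ref{thm:main}. The exponent is at most
  $5\log\lambda+O(1)$, and $\lambda\leq\log\Delta$. This gives the first bound. Since
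  $\log\xi\leq\xi$ for $\xi>0$, we also have
  \[
    5\log\lambda=5\log(\eta\lambda/5)+5\log(5/\eta)\leq\eta\lambda+5\log(5/\eta).
  \]
  The second bound follows because $m^{\eta\lambda}\leq m\Delta^\eta$.
\end{proof}

Network problems with side constraints and side variables provide natural examples in
which $\lambda$ is unbounded but much smaller than $n$. For the following class, the
earlier bounds in terms of sub-determinants give $m^{O(k)}$.

\begin{corollary}
  Fix a constant $C\geq 0$, and let $k,m\geq2$. Let $P=\{x\in\R^n\colon Ax\leq b\}$ be a
  pointed polyhedron with $m$ inequalities, where the entries of $A$ and $b$ are integers
  of absolute value at most $m^C$. If $A$ becomes totally unimodular after deleting a
  total of at most $k$ rows and columns, then the diameter of $P$ is at most
  $m^{O(\log k)}$.
\end{corollary}

\begin{proof}
  Expand a sub-determinant of $(A\mid b)$ successively along those of the deleted rows
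  and columns that it contains, and along the column $b$ if it is present. There are at
  most $k+1$ expansions, and each contributes a factor of at most $m\cdot m^C$. The
  remaining determinants are $0$ or $\pm1$. So Theorem~\ref{thm:main} applies with
  $\lambda=(C+1)(k+1)$.
\end{proof}

\section{Remarks}
\label{sec:remarks}

\subsection{How does the right-hand side enter the bound?}

The size of the entries of $b$ is irrelevant if there are few distinct ones. The proof
is a standard rounding argument, in the spirit of Frank and Tardos~\cite{FT87}.

\begin{theorem}
  \label{thm:realb}
  Let $P=\{x\in\R^n\colon Ax\leq b\}$ be a pointed polyhedron, where $m\geq2$ and all
  sub-determinants of $A\in\Z^{m\times n}$ are at most $m^\lambda$ in absolute value, with
  $\lambda\geq2$. If $b\in\R^m$ has at most $k$ distinct entries, then the diameter of $P$
  is at most $m^{O(\log(k\lambda))}$.
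\end{theorem}

\begin{proof}
  We may assume that $m>n$ and $k\leq m$. Write $b=E\beta$, where $\beta\in\R^k$ and each
  row of $E$ is a unit vector. For every basis $B$ and every $j\notin B$, the right-hand
  side of~\eqref{eq:schur} is a linear form $f_{B,j}(\beta)$. Its coefficients are
  integers of absolute value at most $(n+1)m^\lambda\leq m^{\lambda+1}$. The signs of these
  forms determine which bases are feasible and which inequalities are tight at each
  vertex. They therefore determine the graph of $P$.

  Consider the system that requires $f_{B,j}(\beta')\geq1$, $f_{B,j}(\beta')=0$ or
  $f_{B,j}(\beta')\leq-1$, according to the sign of $f_{B,j}(\beta)$. It is solved by a
  positive multiple of $\beta$. Applying Cramer's rule to a minimal face of its solution
  set and clearing the denominator, we obtain an integral solution $\beta'$ with
  $\|\beta'\|_\infty\leq k!\,m^{(\lambda+1)k}\leq m^{(\lambda+2)k}$. The polyhedron with
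  right-hand side $b'=E\beta'$ has the same graph as $P$. All sub-determinants of
  $(A\mid b')$ are at most $m^{\lambda+1}\cdot m^{(\lambda+2)k}\leq m^{4k\lambda}$ in
  absolute value, and Theorem~\ref{thm:main} applies.
\end{proof}

For an arbitrary right-hand side, $k$ can be as large as $m$, and then
Theorem~\ref{thm:realb} does not improve on~\cite{KK92}. We do not know whether
Corollary~\ref{cor:eta} holds for all real $b$ when $\Delta$ bounds only the
sub-determinants of $A$.

\subsection{Limits of the result}

The dependence on $m$ cannot be removed from Corollary~\ref{cor:eta}. The polygon with
vertices $(i,i^2)$ for $i=1,\dots,m$ has diameter $\lfloor m/2\rfloor$, and it is
described by an integral system with $\Delta=O(m^3)$. Hence there is no bound of the form
$f(n)\Delta^\eta$ with $\eta<1/3$. For constant $\lambda$, the degree of our polynomial
is large, and the bounds of~\cite{BDEHN14,DH16,NSS21} remain better when $\Delta$ is
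small. Our proof does not give an efficient way to find the path, and the path need not
be monotone for a given objective function.

The term $\log\lambda$ in the exponent comes from~\eqref{eq:range}. The range of $\Phi$
is of order $W/\epsilon$, while its concavity produces a gain only of order $W$. So each
of the roughly $\log m$ rounds loses a factor of order $1/\epsilon$. Since $\epsilon$ has
to be of order at most $1/\lambda$ for the initial weight to be polynomial in $m$, the
argument does not give a bound that is polynomial in $m$ and $\log\Delta$. Whether such a
bound holds remains open.

{\small
\begin{thebibliography}{BDEHN14}

\bibitem[BDEHN14]{BDEHN14}
N.~Bonifas, M.~Di~Summa, F.~Eisenbrand, N.~H\"ahnle, and M.~Niemeier.
\newblock On sub-determinants and the diameter of polyhedra.
\newblock {\em Discrete Comput. Geom.}, 52(1):102--115, 2014. arXiv:1108.4272.

\bibitem[BGK$^+$25]{BGK25}
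M.~Bludov, D.~Gribanov, M.~Klimenko, A.~Kupavskii, Z.~L\'angi, A.~Rogozin, and V.~Voronov.
\newblock On the vertices of {D}elta-modular polyhedra.
\newblock arXiv:2506.12774, 2025.

\bibitem[Bou83]{Bou83}
R.~D. Bourgin.
\newblock {\em Geometric Aspects of Convex Sets with the Radon--Nikod\'ym Property}.
\newblock Lecture Notes in Mathematics 993. Springer, 1983.

\bibitem[CWB08]{CWB08}
E.~J. Cand\`es, M.~B. Wakin, and S.~P. Boyd.
\newblock Enhancing sparsity by reweighted $\ell_1$ minimization.
\newblock {\em J. Fourier Anal. Appl.}, 14:877--905, 2008.

\bibitem[DF94]{DF94}
M.~Dyer and A.~Frieze.
\newblock Random walks, totally unimodular matrices, and a randomised dual simplex algorithm.
\newblock {\em Math. Program.}, 64:1--16, 1994.

\bibitem[DH16]{DH16}
D.~Dadush and N.~H\"ahnle.
\newblock On the shadow simplex method for curved polyhedra.
\newblock {\em Discrete Comput. Geom.}, 56(4):882--909, 2016.

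\bibitem[EHRR10]{EHRR10}
F.~Eisenbrand, N.~H\"ahnle, A.~Razborov, and T.~Rothvo{\ss}.
\newblock Diameter of polyhedra: Limits of abstraction.
\newblock {\em Math. Oper. Res.}, 35(4):786--794, 2010.

\bibitem[FT87]{FT87}
A.~Frank and \'E.~Tardos.
\newblock An application of simultaneous {D}iophantine approximation in combinatorial optimization.
\newblock {\em Combinatorica}, 7(1):49--65, 1987.

\bibitem[KK92]{KK92}
G.~Kalai and D.~J. Kleitman.
\newblock A quasi-polynomial bound for the diameter of graphs of polyhedra.
\newblock {\em Bull. Amer. Math. Soc. (N.S.)}, 26(2):315--316, 1992.

\bibitem[KM13]{KM13}
T.~Kitahara and S.~Mizuno.
\newblock A bound for the number of different basic solutions generated by the simplex method.
\newblock {\em Math. Program.}, 137:579--586, 2013.

\bibitem[KO92]{KO92}
P.~Kleinschmidt and S.~Onn.
\newblock On the diameter of convex polytopes.
\newblock {\em Discrete Math.}, 102(1):75--77, 1992.

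\bibitem[Lar70]{Lar70}
D.~G. Larman.
\newblock Paths on polytopes.
\newblock {\em Proc. London Math. Soc. (3)}, 20:161--178, 1970.

\bibitem[LGY26]{LGY26}
T.~Liu, D.~Ge, and Y.~Ye.
\newblock A curved-path refinement of the {K}alai--{K}leitman diameter bound.
\newblock arXiv:2609.33434, 2026.

\bibitem[Nat26]{Nat26}
B.~Natura.
\newblock Circuit diameter of polyhedra is strongly polynomial.
\newblock arXiv:2602.06958, 2026.

\bibitem[NSS21]{NSS21}
H.~Narayanan, R.~Shah, and N.~Srivastava.
\newblock A spectral approach to polytope diameter.
\newblock arXiv:2101.12198, 2021.

\bibitem[San12]{San12}
F.~Santos.
\newblock A counterexample to the {H}irsch conjecture.
\newblock {\em Ann. of Math. (2)}, 176(1):383--412, 2012.

\bibitem[Suk19]{Suk19}
N.~Sukegawa.
\newblock An asymptotically improved upper bound on the diameter of polyhedra.
\newblock {\em Discrete Comput. Geom.}, 62(3):690--699, 2019.

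\bibitem[Tod14]{Tod14}
M.~J. Todd.
\newblock An improved {K}alai--{K}leitman bound for the diameter of a polyhedron.
\newblock {\em SIAM J. Discrete Math.}, 28(4):1944--1947, 2014.

\end{thebibliography}
}

\end{document}
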